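# The Price of Latent Multi-Hop Recall in Sparsely Activated Networks: Schedules, Superposition, and Cutwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

How much storage can a network save by superposing facts, if it must answer $k$-hop questions in one forward pass? We study networks of fixed depth $L$ in which a query activates $o(\log n)$ memory units of $n^{o(1)}$ bits each and the dense weights are negligible. The facts are independent, each uniform on $n$ candidates, and the workload overuses no fact or pair of facts. The encoding is arbitrary. We prove that, up to lower-order terms, such a network is smaller than the best explicit fact tables of the same depth and accuracy by a factor of at most $\min\{k,O(\log\log L)\}$. For $k\le\sqrt L$, a matching code shows that this factor is optimal up to an absolute constant. For uniform two-hop queries on degree-balanced graphs, we determine the price of near-perfect recall exactly to first order. It is the number of facts plus a layered form of the graph's directed cutwidth. The lower bounds derive witness execution from sparsity instead of assuming it. Densely activated networks remain open.

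## 1 Introduction

A model that writes down its intermediate entities can answer a chain question from one copy of its knowledge graph. A model that reasons silently passes each layer once, so a fact is useful only if it can be recovered at the right depth. Experiments suggest that transformers respond by storing every fact twice for two-hop questions (Johnston et al., 2025). Counting arguments cannot show that any duplication is necessary, because one copy already determines every answer.

Anonymous (2027) proposes that the structure of the graph sets this extra cost. That paper proves a lower bound for memories that keep one table per hop, store one fact or macro-fact per entry, and resolve a witness path on every correct answer. Its Conjecture 1 asks whether the bound extends to all constant-depth transformers, and it identifies superposition as the obstacle.

We remove all three structural assumptions and impose sparse activation in their place. A unit may hold any function of the whole graph, and computation between layers is unrestricted. Our results concern the random graph ensembles and spread workloads of Section 3.1.

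1. **Witness extraction.** A sparse network with linear storage implicitly executes witnesses. On almost every query that it answers correctly, the successive facts are recoverable, with negligible side information, from successive intervals of layers (Theorem 2).

2. **A graph-parameterized price.** Let $\mathrm{Sched}_L$ be the size of the smallest sequence of $L$ explicit tables that serves the workload. At every accuracy, $\mathrm{Sched}_L$ determines the optimal storage of a sparse network within a factor $\min\{k,\,7+3\log_2\lceil\log_2L\rceil\}$, up to lower-order terms (Proposition 1 and Theorem 3).

3. **The value of superposition.** That factor is optimal up to a constant when $k\le\sqrt L$. On suitable graphs with many components, explicit tables need $\Omega(k)$ copies at every depth, while a code needs only four. Depth $2^{2^{\Theta(k)}}$ is necessary and sufficient for a sparse network to achieve this (Theorem 1 and Corollary 1).

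4. **The exact two-hop premium.** On degree-balanced graphs with uniform queries, the storage needed beyond one copy is a layered directed cutwidth. Explicit tables must pay for a feedback arc set, which can be arbitrarily larger (Theorem 4).

Within this class, the conjectured extension therefore holds once hop positions are replaced by layers and a factor $\log\log L$ is allowed. It does not hold with an absolute constant.

## 2 Related Work

Single-hop capacity is studied by Allen-Zhu & Li (2024) and Nichani et al. (2025). Ravfogel et al. (2026) give a $k$-layer construction with one table per hop. Their lower bounds cover dense transformers but do not exceed the description length of the graph. Biran et al. (2024) observe failures caused by resolving a bridge entity too late. The closest lower bound is Theorem 2 of Anonymous (2027), from which we take the question and the notions of witness execution, support usage and latent premium.

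Our table schedules are a layered version of non-adaptive Bellman–Ford relaxation sequences (Yen, 1970; Eppstein, 2023; Hu & Kozma, 2024). That literature does not allow coding. Codes with disjoint recovery sets are known as PIR codes (Fazeli et al., 2015); ours require the sets to be intervals. The extraction proof builds on cell sampling (Siegel, 2004; Panigrahy et al., 2010; Larsen, 2012). It separates frequent from rare probes, as in the daisy method of Gur & Lachish (2020). Measuring the information shared across a cut is standard in trellis theory (Forney, 1994). For directed cutwidth, see Chudnovsky et al. (2012).

## 3 A Theory of Sparse Latent Storage

### 3.1 Setup

The hop count $k\ge2$ and depth $L\ge k$ are fixed, and $n\to\infty$. Logarithms are binary, $h=\log n$, and $(a,b]=\{a+1,\dots,b\}$. "With high probability" (w.h.p.) refers to the draw of the graph.

**Definition 1 (Graph ensemble).** Fix entities $V$, relations $R$, and a set of *keys* $E\subseteq V\times R$ with $|E|\le n^{O(1)}$. Each key $e$ has a fixed candidate set $C_e\subseteq V$ of size $n$. A graph $G$ assigns independent uniform values $f(e)\in C_e$. We identify $e=(u,r)$ with the fact $u\to f(e)$. One *copy* of the graph is $|E|h$ bits.

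The candidate sets can express types, communities or geometry. A query $q=(v_0,r_1,\dots,r_k)$ has witness $e_i=(v_{i-1},r_i)$, $v_i=f(e_i)$, and answer $v_k$.

**Definition 2 (Spread workload).** A workload is a distribution $\mu$, independent of $G$, on queries whose witnesses are always defined. It is *spread* if there are constants $K,\alpha>0$ such that w.h.p., for all $i\ne j$ and all keys $e,e'$,

$$\Pr_\mu[e_i=e]\le \frac K{|E|},\qquad \Pr_\mu[e_i=e,\ e_j=e']\le\frac{n^{-\alpha}}{|E|}.\tag{1}$$

Summing the second inequality shows that $|E|\ge n^\alpha$.

Call an ensemble *$\kappa$-balanced* if $E=V\times R$, $|R|\ge n^{\Omega(1)}$, $\mu$ is uniform, and every expected in-degree lies in $[|R|/\kappa,\kappa|R|]$ for a constant $\kappa$. By a Chernoff bound, all in-degrees then lie in $[|R|/(2\kappa),2\kappa|R|]$ w.h.p. This gives the first bound in (1) with $K=(2\kappa)^k$. The second follows because the later of the two relations is uniform and independent of the earlier key.

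The *$m$-component ensemble*, for fixed $m$, is the balanced ensemble in which $V$ has $m$ parts of size $n$ and $C_{(u,r)}$ is the part containing $u$.

**Definition 3 (Sparse layered memory).** The weights may be any function of $G$. They consist of a *backbone* string and layers $M_1,\dots,M_L$. A layer is a list of at most $2^B$ *units*, which are strings of a common length at most $B$. The backbone records the shape of each layer. The storage $S(G)$ is the total length of the units.

A deterministic reader, independent of $G$, starts with a history containing the query and the backbone. At layer $j$ it applies heads chosen from that history. A head has a quota $s\le\infty$. It gives each unit of $M_j$ a score depending only on the history and on that unit's address and content. Among units with positive score, it selects the $s$ highest, or all of them if there are fewer. Ties are broken by address. The addresses and contents selected by each head are then added to the history. The output is any function of the final history.

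The accuracy $\mathrm{acc}(G)$ is the $\mu$-mass of queries answered correctly with at most $t$ selections in total. The memory is *sparse* if

$$1\le t=o(\log n),\qquad B=n^{o(1)},\qquad \text{backbone length}=o(|E|h).$$

**Remark 1 (Transformers).** In a finite-precision ReLU transformer, let a unit be the input weights, bias and output weights of one MLP neuron. Each token supplies a head with infinite quota whose score is the pre-activation. All other weights form the backbone. Our lower bounds then apply to MLPs of any hidden width, provided that:

- residual width times precision is $n^{o(1)}$;
- the other weights occupy $o(|E|h)$ bits;
- $o(\log n)$ neurons fire per query, counted over all tokens and layers.

Top-$s$ memory layers and mixtures of small experts, normalized over the selected units, fit in the same way. Their routing keys may be learned.

**Definition 4 (Table schedule).** Tables $T_1,\dots,T_L\subseteq E$ *serve* a query if $e_i\in T_{j_i}$ for some $j_1<\dots<j_k$. Let $\mathrm{Sched}_L(G,\gamma)$ be the minimum of $\sum_j|T_j|$ over tables serving mass at least $\gamma$.

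Always $\mathrm{Sched}_L\le k|E|$. For $L=k$, it is the support usage of Anonymous (2027), minimized over retained query sets. Macros give no first-order saving under (1). A macro-fact of length at least two fixes two consecutive keys, so $O(|E|)$ of them serve only $o(1)$ query mass.

### 3.2 Upper bounds

**Proposition 1 (Schedules are achievable).** *For every ensemble with a spread workload and every $\gamma\le1$, a sparse memory with one selection per layer has accuracy at least $\gamma$ and*

$$S(G)\le\big(\mathrm{Sched}_L(G,\gamma)+o(|E|)\big)h .$$

Coding can do better by an unbounded factor.

**Theorem 1 (Superposed storage).**

*(i) For every integer $s\ge1$ there is an $m$ with the following property. If $L\ge\lceil k/s\rceil\,2^{3^{s+2}}$, a sparse memory with one selection per layer answers every query on every graph of the $m$-component ensemble, using at most $4\lceil k/s\rceil$ copies for large $n$.*

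*(ii) There is an absolute constant $c_0>0$ such that, for all fixed $m,k,L$, the $m$-component ensemble satisfies $\mathrm{Sched}_L(G,1/2)\ge c_0k|E|$ w.h.p.*

The code stores sums of tables from different components. To isolate one summand, the reader cancels some terms using nearby earlier layers and the rest recursively using later layers. Appendices A and B contain the proofs.

### 3.3 Witness extraction and lower bound

For a nonnegative weight $\omega$ on pairs of layers $i<j$, write $\|\omega\|$ for its total and $\omega(I\times I')$ for its sum over $I\times I'$.

**Theorem 2 (Witness extraction).** *Consider an ensemble with a spread workload and a sparse memory with $S=O(|E|h)$. W.h.p. there are sets $E_I\subseteq E$, indexed by intervals of layers and increasing under inclusion, and a weight $\omega\ge0$, with the following properties.*

*(a) Queries of total mass at least $\mathrm{acc}(G)-o(1)$ have times $0=\tau_0<\tau_1<\dots<\tau_k=L$ with $e_i\in E_{(\tau_{i-1},\tau_i]}$ for every $i$.*

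*(b) $|E_{(0,L]}|+\|\omega\|\le S(G)/h+o(|E|)$.*

*(c) If $I$ and $I'$ are adjacent intervals with $I$ on the left, then $|E_I\cap E_{I'}|\le\omega(I\times I')+o(|E|)$.*

The set $E_I$ consists of facts recoverable from the layers in $I$, and $\omega$ records where the redundancy lies. We call a query with times as in (a) *scheduled*. The proof is in Appendix C.

**Theorem 3 (Graph-parameterized lower bound).** *Let $\Gamma=\min\{k,\ 7+3\log\lceil\log L\rceil\}$. For every ensemble with a spread workload and every sparse memory, w.h.p.*

$$\frac{S(G)}h\ \ge\ \frac{\mathrm{Sched}_L\big(G,\ \mathrm{acc}(G)-o(1)\big)}{\Gamma}-o(|E|).\tag{2}$$

One unit of redundancy can contribute to (c) at many cuts. Appendix D shows that, on average, it still pays for only $O(\log\log L)$ disjoint recovery intervals.

**Corollary 1 (Optimality).**

*(i) Whenever $2\le k\le\sqrt L$, the factor $\Gamma$ in (2) is optimal up to an absolute constant.*

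*(ii) Suppose that on some $m$-component ensemble a sparse memory has, w.h.p., accuracy at least $2/3$ and at most four copies. Then $L\ge2^{2^{\Omega(k)}}$ for large $k$. For a suitable $m$, depth $2^{2^{O(k)}}$ suffices.*

*Proof.* For (i), suppose that $L\ge2^{54}$ and take $s=\lfloor\log_3(\tfrac12\log L)\rfloor-2\ge1$. Theorem 1 gives an exact memory with

$$S/h\le 8k|E|/\min\{k,s\}=O\big(\mathrm{Sched}_L(G,1/2)/\Gamma\big).$$

For smaller $L$, the factor $\Gamma$ is bounded, and Proposition 1 with Theorem 1(ii) gives the same conclusion. For (ii), Theorems 1(ii) and 3 give $7+3\log\lceil\log L\rceil\ge c_0k/4$. The converse is Theorem 1(i) with $s=k$. ∎

### 3.4 The exact price of two hops

**Definition 5 (Layered cutwidth).** Counting facts with multiplicity, set

$$\mathrm{cw}_L(G)=\min_{\theta:V\to\{1,\dots,L-1\}}\ \max_j\ \big|\{u\to v:\ \theta(v)\le j\le\theta(u)\}\big| .$$

The directed cutwidth $\mathrm{cw}(G)$ is the minimum, over orders of $V$, of the largest number of edges pointing backward across a cut. For a balanced ensemble,

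$$\mathrm{cw}(G)\le\mathrm{cw}_L(G)\le\mathrm{cw}(G)+|R|\big\lceil|V|/(L-1)\big\rceil.\tag{3}$$

For the first inequality, sort the entities by $\theta$. For the second, cut an optimal order into $L-1$ nearly equal blocks. An edge counted at $j$ either starts in block $j$ or points backward across the cut after that block.

**Theorem 4 (Two-hop price).** *Let $k=2$ and let the ensemble be $\kappa$-balanced.*

*(i) A sparse memory with one selection per layer answers every query with*

$$S(G)/h\le|E|+\mathrm{cw}_L(G)+o(|E|).$$

*(ii) Every sparse memory satisfies w.h.p., with $\varepsilon=1-\mathrm{acc}(G)$,*

$$S(G)/h\ge|E|+\mathrm{cw}_L(G)-\big((3+2\kappa)\sqrt\varepsilon+o(1)\big)|E| .$$

Chain-of-thought needs one copy, so $\mathrm{cw}_L$ is the exact first-order latent premium in this setting.

**Corollary 2 (Examples).** *On the one-component ensemble, the price in Theorem 4 is w.h.p.*

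$$1+\frac1{4\cos^2(\pi/(L+1))}+o(1)$$

*copies. On the $m$-component ensemble it is $1+1/(4m)+O(1/L)+o(1)$ copies, whereas explicit tables serving every query need at least $3/2-o(1)$ copies at every depth.*

Thus, on one component, two copies are optimal with two memory layers, and $3/2$ copies are optimal with three. The proofs are in Appendix E.

## 4 Scope of the Results

Sparsity is the main restriction, and Remark 2 in Appendix C weakens it somewhat. Removing it from our model would require new data-structure lower bounds. The proof of Theorem 2 does not use $L\ge k$. At $L=1$, it rules out non-adaptive linear-space data structures that answer two-hop queries with $o(\log n)$ probes. Extending it to some $t=\omega(\log n)$ would exceed the best known cell-probe bounds for explicit static problems (see Gajulapalli et al., 2026).

Condition (1) excludes dominant hubs and heavily repeated sub-paths, where caching and macros can help. The upper bounds count graph-dependent bits under Definition 3. We do not claim that a standard transformer attains their constants or that training finds these codes. Theorem 1 uses enormous depths and serves to identify the correct asymptotic law.

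## 5 Conclusion and Future Work

For sparse networks on random facts with spread workloads, an explicit scheduling problem on the graph determines the price of latent recall within $O(\log\log L)$. Superposition attains that gap. For two hops on balanced graphs, cutwidth gives the exact answer. It remains open to treat dense activation, to include workloads on which macros matter, and to find the exact graph parameter for three or more hops.

## A Packing and proof of Proposition 1

Identify each $C_e$ with $\mathbb Z_n$. Put $g=\lceil h^2\rceil$ and $b=\lceil|E|/g\rceil$.

**Lemma 1 (Grouping).** *Suppose that each key has one of $O(1)$ types, with $N_\sigma$ keys of type $\sigma$. There is a partition into $b$ ordered groups of at most $g$ keys, described by $O(h^3)$ bits, in which every group has at most $N_\sigma/b+g^{0.9}$ keys of each type $\sigma$.*

*Proof.* Write the keys in a fixed $g\times b$ array, padded with blanks. Shift each row cyclically by an independent uniform offset, and take the columns as groups. The count of type $\sigma$ in a column is a sum of $g$ independent indicators with mean $N_\sigma/b$. By Hoeffding's inequality, it exceeds the bound with probability at most $\exp(-2g^{0.8})=n^{-\omega(1)}$. A union bound gives suitable offsets, which describe the partition. ∎

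We place the offsets in the backbone and give each group one unit in each layer. That unit lists the types of the group's keys in $O(g)$ bits, followed by symbols from $\mathbb Z_n$. If each unit of a layer needs at most $N/b+O(g^{0.9})$ symbols, where $N\le|E|$, the padded layer occupies $(N+o(|E|))h$ bits. Units have $O(h^3)$ bits.

For Proposition 1, take an optimal schedule and let the type of $e$ be $\{j:e\in T_j\}$. In layer $j$, a group stores the values of its keys in $T_j$. At each layer the reader opens the unit of its current key, and advances if that key's value is present. By induction, it completes hop $i$ of a served query by layer $j_i$. ∎

## B Proof of Theorem 1

### B.1 The code

**Lemma 2 (Disjoint recovery intervals).** *For every $s\ge1$ there are $m$ variables and at most $3.88m$ sums of them, each assigned to a layer in $(0,2^{3^{s+2}}]$, with the following property. Every variable has $s$ disjoint intervals of layers, and it is an integer combination of the sums in any one of those intervals.*

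*Proof.* Put $D_0=5(3^s+s)$, $P_0=5\cdot2^{D_0+3^s}$ and $m=P_0D_0$. Index the variables as $z_{p,\ell}$, where $1\le p\le P_0$ and $1\le\ell\le D_0$.

Store $z_{p,\ell}$ by itself in its *home* layer $p$. For $1\le u\le s$, give it a $u$-th *occurrence* with

$$\text{layer }\ p+2^{\ell+3^u}\qquad\text{and tag }\ (\ell+3^u+u,\ u\bmod2).$$

For every layer and tag that occur, store the sum of the variables having an occurrence with that layer and tag. All layers used are at most $1.2P_0\le2^{3^{s+2}}$, and there are at most $2\cdot1.2D_0$ tags. Including the homes, we store at most $3.88m$ sums.

We show by induction on $u$, simultaneously for all variables, that $z_{p,\ell}$ is recoverable from the sums in

$$J_u(p,\ell)=\big(p+2^{\ell+3^u-1},\ p+2^{\ell+3^{u+1}-1}\big].$$

These intervals are disjoint and increase with $u$.

Write $d=\ell+3^u$ and $j=p+2^d$. The sum containing the $u$-th occurrence is in layer $j\in J_u(p,\ell)$. It suffices to recover each of its other terms. Suppose that such a term is the $u'$-th occurrence of $z_{p',\ell'}$. Equality of layers and tags gives

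$$\ell'+3^{u'}=d+u-u',\qquad p'=j-2^{d+u-u'},\qquad u'\equiv u\pmod2.$$

If $u'=u$, it is the same variable. Two cases remain.

*Case $u'\ge u+2$.* Here $j>p'\ge j-2^{d-2}>p+2^{d-1}$. Hence the home of $z_{p',\ell'}$ lies in $J_u(p,\ell)$.

*Case $u'\le u-2$.* Since $u'+1<u$, the term is recoverable from $J_{u'+1}(p',\ell')$ by induction. The left endpoint of that interval is at least $p'+2^{\ell'+3^{u'}}=j$. Since $\ell'\le d+u$ and $u'+2\le u$, its right endpoint is at most

$$j+2^{d+u+3^u-1}\le p+2^{\ell+2\cdot3^u+u}\le p+2^{\ell+3^{u+1}-1},$$

where we used $u+1\le3^u$. Thus $J_{u'+1}(p',\ell')\subseteq J_u(p,\ell)$.

Finally, truncate the intervals at the last layer. ∎

### B.2 Part (i)

Identify each component with $\mathbb Z_n$. Apply Lemma 2 with one variable per component, namely its table $\mathbb Z_n\times R\to\mathbb Z_n$, and add tables entrywise. In each layer, the unit addressed by $(v,r)$ holds entry $(v,r)$ of every sum assigned to that layer.

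The query identifies its component $z_{p,\ell}$. Throughout $J_u(p,\ell)$ the reader opens address $(v_{u-1},r_u)$, and it then computes $v_u$. This performs $s$ hops using at most $3.88|E|\lceil h\rceil\le4|E|h$ bits. Concatenating $\lceil k/s\rceil$ such blocks proves (i). ∎

### B.3 Part (ii)

W.h.p., all subsets $A,A'$ of each component satisfy

$$\Big|\#\{\text{facts from }A\text{ to }A'\}-\frac{|A||A'||R|}n\Big|\le n|R|^{2/3}.\tag{4}$$

Indeed, Hoeffding's inequality bounds each failure probability by $2\exp(-2n|R|^{1/3})$, and there are $m4^n$ pairs. Assume (1) and (4), and condition the query on one component.

Let $U_1,\dots,U_a$ be key sets of density at most $x$ in that component. For hop positions $i_1<\dots<i_a$, no two consecutive, we claim that

$$\Pr[e_{i_l}\in U_l\text{ for all }l]\le x^a+o(1).\tag{5}$$

The first key is uniform, which handles a constraint at position 1. For $i=i_l\ge2$, let $F$ be the event that the earlier constraints hold. It depends only on $v_0,r_1,\dots,r_{i-2}$. Put

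$$\phi(v)=n\Pr[F,\ v_{i-2}=v]\in[0,K],\qquad\psi(v)=\Pr_r[(v,r)\in U_l]\in[0,1].$$

Then $\Pr[F,\ e_i\in U_l]$ is the average of $\phi(u)\psi(v)$ over facts $u\to v$. Integrating (4) over the level sets of $\phi$ and $\psi$ shows that this average is at most $x\Pr[F]+o(1)$. This proves (5).

Now take tables with at most $c_0k|E|$ entries. At least three quarters of the components have at most $4c_0k\,n|R|$ entries each. Fix one of these and put $x=8c_0$.

Scan the layers, accumulating them into a window. If a layer would raise the window's entry count in this component above $xn|R|$, declare that layer a separator and start a new window after it. There are at most $\lfloor k/2\rfloor$ separators. The keys in each window have density at most $x$.

A served query completes at least $\lceil k/2\rceil$ hops inside windows. Some $a=\lceil k/4\rceil$ of these have positions of equal parity. There are at most $2^k$ choices of those positions. Their windows are nondecreasing, leaving at most $\binom{a+\lfloor k/2\rfloor}a\le2^k$ choices. By (5), the served fraction in this component is at most $4^kx^{k/4}+o(1)$.

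For $c_0=2^{-23}$, this is at most $1/8+o(1)$. The total served mass is then at most $1/4+1/8+o(1)<1/2$. ∎

## C Proof of Theorem 2

We construct side information of expected length $o(|E|h)$ that allows the facts in $E_I$ to be decoded from the layers in $I$. Constants in this appendix may depend on $k,L,K$.

Set

$$\delta=\exp\big(-\sqrt{(\ln n)/t}\big),\qquad\lambda=\big\lceil\max\{\delta^{-t},B,t,h\}\big\rceil .$$

Sparsity gives $\delta\to0$ and $\lambda=n^{o(1)}$, while $\lambda\to\infty$.

Definition 3 has the following *deletion property*. Fix the history before a layer and delete some of that layer's units. Every previously selected unit that survives is still selected, and no head selects more units than before. If all previously selected units survive, the selections are unchanged.

### C.1 Good queries

Call a query *separating* if, for each $i$, at most $\lambda$ entities $v\in C_{e_i}$ reach $v_k$ along $r_{i+1},\dots,r_k$. For $i=k$ this is automatic.

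Fix a query and $i<k$, and reveal its witness. Start a walk at any $v\in C_{e_i}$ outside $\{v_0,\dots,v_k\}$, stopping if it meets an undefined key. Until the walk first lands on a witness entity or revisits an entity, it uses only unrevealed keys. Each step causes such a landing with probability at most $(2k+1)/n$. The expected number of starting points that reach $v_k$ is therefore at most $k+1+k(2k+1)$.

By Markov's inequality, the expected mass of non-separating queries is $O(1/\lambda)$. That mass is consequently $o(1)$ w.h.p.

A query is *good* if it is separating and is answered correctly with at most $t$ selections. Good queries have mass at least $\mathrm{acc}(G)-o(1)$ w.h.p.

### C.2 Kernels and times

Fix a graph satisfying (1). Let $A(q)$ be the set of units selected on $q$, or the empty set if $q$ makes more than $t$ selections. Define

$$\mathrm{Ker}(e)=\Big\{c:\ \Pr_\mu[e_i=e,\ c\in A(q)]\ge\frac1{\lambda^4|E|}\ \text{ for some }i\Big\}.$$

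By (1), $|\mathrm{Ker}(e)|\le kKt\lambda^4=O(\lambda^5)$. Call a unit *common* if it belongs to more than $\lambda^7$ kernels, and *private* otherwise. There are $O(|E|/\lambda^2)$ common units.

For a good query, put $\tau_0=0$. For $1\le i\le k$, let $\tau_i+1$ be the first layer in which the query selects a private unit of $\mathrm{Ker}(e_j)$ for some $j>i$. If there is no such layer, put $\tau_i=L$. Then $0=\tau_0\le\dots\le\tau_k=L$, and

$$\text{every selected private unit of }\mathrm{Ker}(e_i)\text{ lies after layer }\tau_{i-1}.\tag{6}$$

Write $I_i(q)=(\tau_{i-1},\tau_i]$. For each interval $I$, including the empty one, define

$$E_I=\Big\{e:\ \Pr_\mu[q\text{ good},\ e_i=e,\ I_i(q)\subseteq I]\ge\frac1{\lambda|E|}\ \text{ for some }i\Big\}.$$

These sets increase with $I$. If $G$ violates (1), let all $E_I$ and all kernels be empty.

### C.3 Side information

Let $\Omega$ be randomness independent of $G$, with three independent parts. It marks each unit address independently with probability $\delta$. It marks each key independently with probability $\lambda^{-7}$. It also contains an infinite independent sequence of queries drawn from $\mu$.

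The self-delimiting string $Z=Z(G,\Omega)$ contains:

1. the backbone and all sets $E_I$;
2. the contents of the marked units;
3. the addresses and contents of the common units;
4. for each marked key $e$, its value and the addresses and contents of $\mathrm{Ker}(e)$;
5. for each $I$ and each $e\in E_I$, a hint described below.

Item 1 takes $o(|E|h)$ bits, since there are $O(1)$ intervals. Item 2 takes $\delta S=o(|E|h)$ bits in expectation. An address and content take $O(\lambda)$ bits, so items 3 and 4 take $O(|E|)$ bits in expectation.

**Lemma 3 (Local decoding).** *The hints can be chosen with expected length $O(\log\lambda+h/\lambda)=o(h)$ each, so that $\Omega$, $Z$ and the layers in $I$ determine $f$ on $E_I$.*

*Proof.* Fix $e\in E_I$ and a position $i$ certifying its membership. Let $Q$ be the set of good queries with $e_i=e$ and $I_i(q)\subseteq I$. Thus $\mu(Q)\ge1/(\lambda|E|)$. Let $\mu^*$ be $\mu$ conditioned on $Q$.

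*Step 1 (many queries are usable).* For $q\in Q$, let $X(q)$ consist of the keys $e_j$ with $j\ne i$, together with the selected units outside $\bigcup_j\mathrm{Ker}(e_j)$. Call $q$ *usable* if all of $X(q)$ is marked. This has probability $p(q)\ge\lambda^{-7k-1}$. Put

$$Y=\mathbb E_{q\sim\mu^*}\frac{\mathbf 1[q\text{ usable}]}{p(q)},\qquad\text{so that }\ \mathbb E_\Omega Y=1.$$

Under $\mu^*$, a given unit outside $\mathrm{Ker}(e)$ is selected with probability at most $\lambda^{-3}$. By (1), a given key occurs at a given position $j\ne i$ with probability at most $\lambda n^{-\alpha}$. For independent $q,q'\sim\mu^*$, the sets $X(q)$ and $X(q')$ therefore share a unit with probability at most $t\lambda^{-3}\le\lambda^{-2}$. They share a key with probability at most $k^2\lambda n^{-\alpha}$. Hence, for large $n$,

$$\mathbb E_\Omega Y^2=\mathbb E_{q,q'}\prod_{x\in X(q)\cap X(q')}\frac1{\Pr[x\text{ marked}]}\le1+\lambda^{-2}\delta^{-t}+k^2\lambda^{7k+2}n^{-\alpha}\le1+\frac2\lambda .$$

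By Chebyshev's inequality, $Y<1/2$ has probability at most $8/\lambda$. In that event the hint states $f(e)$ outright. Otherwise, usable queries have $\mu$-mass at least $\lambda^{-7k-2}/(2|E|)$.

*Step 2 (naming a usable query).* Let $Q'$ be the set of queries for which $e_1,\dots,e_{i-1}$ are marked and $e_i=e$. The decoder can test membership in $Q'$ using item 4. This set contains every usable query and has mass at most $K/|E|$.

Filter the random query sequence to $Q'$. The index of its first usable query $q$ has expectation at most $2K\lambda^{7k+2}$. The hint gives $i$, this index and $\tau_i(q)$. By Jensen's inequality, their expected length is $O(\log\lambda)$.

*Step 3 (running the pruned network).* The decoder runs $q$ using only the layers in $I$ and the units in items 2–4. Since $q$ is usable, any unit selected by the full network is available, except possibly a private unit of $\mathrm{Ker}(e)$. By (6), such a unit in a layer at most $\tau_i$ lies in $I_i(q)\subseteq I$, so it is available too. By the deletion property, the pruned and full runs agree through layer $\tau_i$.

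*Step 4 (finding the answer).* If $\tau_i=L$, the pruned run outputs $v_k$.

Otherwise, in layer $\tau_i+1$ the full run selects a private unit $c\in\mathrm{Ker}(e_j)$ for some $j>i$. The key $e_j$ is marked, so $c$ is available from item 4. By the deletion property, it is among the at most $t$ units selected in this layer of the pruned run.

The hint identifies $c$ in that list and gives $j$. It also identifies $e_j$ among the at most $\lambda^7$ marked keys whose kernels contain $c$. The keys $e_j,\dots,e_k$ are all marked, so the decoder follows them to $v_k$.

*Step 5 (finding the fact).* The decoder lists the entities of $C_e$ that reach $v_k$ along $r_{i+1},\dots,r_k$ through marked keys. The list contains $v_i=f(e)$. It has at most $\lambda$ members because $q$ is separating. The hint gives the index of $f(e)$. Steps 4 and 5 use $O(\log\lambda)$ bits. ∎

It follows that $\mathbb E|Z|=o(|E|h)$.

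### C.4 Entropy

Let $W=(\Omega,Z)$, and write $H_w$ and $\mathsf I_w$ for entropy and mutual information conditioned on $W=w$. Put $\Delta(w)=|E|h-H_w(f)\ge0$. Then

$$\mathbb E\,\Delta(W)=\mathsf I(f;Z\mid\Omega)\le\mathbb E|Z|=o(|E|h).$$

By Markov's inequality, w.h.p. the graph $G$ admits a value $w=(\Omega,Z(G,\Omega))$ with $\Delta(w)=o(|E|h)$. Fix such a $w$. It determines the sets $E_I$ and the length of every layer.

For any fixed $A\subseteq E$, the values outside $A$ have entropy at most $(|E|-|A|)h$. Therefore

$$H_w(f|_A)\ge|A|h-\Delta(w).\tag{7}$$

For $i<j$, define

$$\omega(i,j)=\mathsf I_w(M_i;M_j\mid M_{i+1},\dots,M_{j-1})/h\ \ge0.$$

Write $M_I$ for the layers in $I$. For adjacent intervals $I,I'$, the chain rule gives

$$\mathsf I_w(M_I;M_{I'})=h\,\omega(I\times I'),\qquad H_w(M_{(0,L]})+h\|\omega\|=\sum_jH_w(M_j)\le S(G).$$

By Lemma 3, $M_{(0,L]}$ determines $f$ on $E_{(0,L]}$. Together with (7), this proves (b).

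Each of $M_I$ and $M_{I'}$ determines $f$ on $E_I\cap E_{I'}$. Their mutual information is thus at least the entropy of that restriction, and (7) proves (c).

Finally, $w$ alone determines $f$ on $E_\emptyset$, so $|E_\emptyset|=o(|E|)$. By (1), queries using a key of $E_\emptyset$ have mass $o(1)$. For each $i$, each $I$ and each $e\notin E_I$, good queries with $e_i=e$ and $I_i(q)=I$ have mass below $1/(\lambda|E|)$. Summing, good queries with some $e_i\notin E_{I_i(q)}$ have mass $O(1/\lambda)$.

Every remaining good query has $e_i\in E_{I_i(q)}\setminus E_\emptyset$ for all $i$. Its intervals are therefore nonempty, which proves (a). ∎

**Remark 2 (More active units).** The bound $t=o(\log n)$ is needed only for units in $X(q)$. Suppose instead that $t=n^{o(1)}$ and fix $\eta=n^{-o(1)}$. Attribute a unit $c$ to a key $e$ if $\Pr_\mu[e_i=e,\ c\in A(q)]\ge\eta/|E|$ for some $i$. Our lower bounds still hold if every query counted in the accuracy selects at most $t_0=o(\log n)$ units attributed to none of its witness keys. In the proof, define $\delta$ from $t_0$ and take $\lambda=\lceil\max\{\delta^{-t_0},B,t,h,1/\eta\}\rceil$.

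## D Proof of Theorem 3

On graphs with $S>k|E|h$, the bound is immediate. Replace the memory by an empty one on those graphs and apply Theorem 2. Let $\xi=o(|E|)$ bound the error in part (c), and put $D=\lceil\log L\rceil$.

Let $\nu(e)$ be the maximum number of pairwise disjoint nonempty intervals $I$ with $e\in E_I$.

**Lemma 4 (Counting recovery intervals).**

$$\sum_e\nu(e)\le(7+3\log D)\big(|E_{(0,L]}|+\|\omega\|\big)+O_L(\xi).$$

*Proof.* For each $e$, choose $\nu(e)$ disjoint intervals as above. Work in $(0,2^D]$, extending $\omega$ by zero. A pair $(P,P')$ of adjacent intervals *splits* $e$ if each contains one of its chosen intervals. By monotonicity and Theorem 2(c),

$$\#\{e\text{ split by }(P,P')\}\le\omega(P\times P')+\xi.\tag{8}$$

A dyadic block of length $2^x$ has *level* $x$. The *hull* of a set of layers is the smallest dyadic block containing it.

*Step 1 (sibling pairs).* For $e$ with $\nu(e)\ge1$, the dyadic blocks that contain a chosen interval form a rooted subtree. Let $N(e)$ be its number of leaves. It has $N(e)-1$ branching nodes, so exactly $N(e)-1$ pairs of sibling blocks split $e$.

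Each pair of layers $i<j$ lies in $P\times P'$ for exactly one sibling pair. Summing (8) gives

$$\sum_eN(e)\le|E_{(0,L]}|+\|\omega\|+O_L(\xi).\tag{9}$$

*Step 2 (weighted pairs).* Let $P$ have level $x$, and let $x+2\le y\le D$. The *right pair* indexed by $(P,y)$ consists of $P$ and the part of its level-$y$ ancestor to the right of $P$. Define the *left pair* symmetrically. Give each of these pairs weight $\pi(x,y)$, determined by

$$\sum_{y=y_0}^D\pi(x,y)=\log\frac{y_0-x}{y_0-x-1}\qquad(x+2\le y_0\le D).\tag{10}$$

The right side is positive and decreasing in $y_0$, so the weights are nonnegative.

Suppose that layers $i<j$ have a hull of level $\ell$. If $(i,j)$ lies in the product of a right pair $(P,y)$, then $P$ is the level-$x$ block containing $i$, and $x<\ell\le y$. The total weight of such pairs is at most

$$1+\sum_{x=0}^{\ell-2}\log\frac{\ell-x}{\ell-x-1}=1+\log\ell .$$

The initial 1 accounts for $x=\ell-1$. The same bound holds for left pairs. If $\Phi(e)$ is the total weight of the left and right pairs splitting $e$, then (8) gives

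$$\sum_e\Phi(e)\le2(1+\log D)\|\omega\|+O_L(\xi).\tag{11}$$

*Step 3 (runs).* Fix $e$. Let each non-leaf node of its subtree choose one child in that subtree. This partitions the subtree into $N(e)$ vertical paths, each ending at a leaf.

Assign each chosen interval to the path containing its hull. Distinct chosen intervals have distinct hulls, because an interval either equals a singleton hull or contains both layers adjacent to its hull's midpoint.

Fix a path, and let $P_x$ be its block of level $x$. At most one assigned interval has the leaf as its hull. Call any other interval, with hull $P_\ell$, *right-going* if $P_{\ell-1}$ is the left half of $P_\ell$, and *left-going* otherwise. The intervals of one direction form a *run*.

Consider a right-going run $I_1,\dots,I_s$ with hull levels $\ell_1<\dots<\ell_s$. We claim that the right pair $(P_x,y)$ splits $e$ whenever

$$\ell_u\le x<\ell_{u+1},\qquad y\ge\ell_{u+2},\qquad1\le u\le s-2.$$

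First, $I_u\subseteq P_x$. Next, $I_{u+1}$ contains a layer to the right of $P_x$. Likewise, $I_{u+2}$ contains a layer to the right of $P_{\ell_{u+1}}\supseteq I_{u+1}$. By disjointness, $I_{u+2}$ lies entirely to the right of $I_{u+1}$, and hence of $P_x$. It also lies in the level-$y$ ancestor of $P_x$. This proves the claim.

*Step 4 (telescoping).* Put $g_u=\ell_{u+1}-\ell_u\in[1,D]$. By (10) and the arithmetic–geometric mean inequality, the pairs found for a given $u$ have total weight

$$\sum_{x=\ell_u}^{\ell_{u+1}-1}\log\frac{\ell_{u+2}-x}{\ell_{u+2}-x-1}=\log\frac{g_u+g_{u+1}}{g_{u+1}}\ge1+\frac12\log\frac{g_u}{g_{u+1}} .$$

Summing over $u$, the run contributes at least $s-2-\frac12\log D$ to $\Phi(e)$. This bound is trivial for $s\le2$. Left-going runs satisfy the same bound using left pairs.

No indexed pair is counted twice. Its block $P_x$ belongs to only one path, and its direction and level then determine the run and $u$. There are at most $2N(e)$ runs and $N(e)$ intervals outside runs. Thus

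$$\nu(e)\le\Phi(e)+(5+\log D)N(e).$$

Summing and applying (9) and (11) proves the lemma. ∎

A family of intervals with at most $\nu$ pairwise disjoint members can be pierced by $\nu$ points. To find them, repeatedly take the earliest right endpoint of an interval not yet pierced.

For each $e$, choose at most $\nu(e)$ layers meeting every nonempty $I$ with $e\in E_I$, and put $e$ in the tables of those layers. These tables serve every scheduled query. By Theorem 2(a,b) and Lemma 4,

$$\mathrm{Sched}_L\big(G,\mathrm{acc}(G)-o(1)\big)\le(7+3\log D)\,S(G)/h+o(|E|).$$

Alternatively, put $E_{(0,L]}$ in each of the first $k$ tables. This serves the same queries with at most $kS(G)/h+o(|E|)$ entries. The better of the two bounds gives (2). ∎

## E Proofs of Theorem 4 and Corollary 2

### E.1 Upper bound

Take a labeling $\theta$ attaining $\mathrm{cw}_L$. Apply Lemma 1, giving the fact $u\to v$ type $(\theta(u),\theta(v))$. We make its value recoverable from its group's units in $(0,\theta(v)]$, and also from those in $(\theta(u),L]$.

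If $\theta(u)<\theta(v)$, store the value in layer $\theta(v)$, which lies in both intervals.

Otherwise, associate the fact with the *gap* $[\theta(v),\theta(u)]$. Within a group, each layer belongs to at most $\mathrm{cw}_L/b+O(g^{0.9})$ gaps. Greedy interval coloring partitions these facts into at most that many chains of disjoint gaps. The chains can be computed from the types listed in any unit of the group.

Consider a chain with values $z_1,\dots,z_r$ and gaps $[x_1,y_1]<\dots<[x_r,y_r]$. With $z_0=0$, store

$$z_l-z_{l-1}\ \text{ in layer }x_l\quad(1\le l\le r),\qquad\text{and }\ z_r\ \text{ in layer }L.$$

The first $l$ differences sum to $z_l$ and lie in layers at most $x_l$. Subtracting the remaining differences from $z_r$ also gives $z_l$, using only layers after $y_l$.

Every fact $u\to v$ contributes one symbol to layer $\theta(v)$, and every chain contributes one to layer $L$. By Appendix A, the storage is $(|E|+\mathrm{cw}_L+o(|E|))h$.

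The reader begins with the group of $e_1$. It learns $\theta(v_1)$ from the first unit and recovers $v_1$ by that layer. In the remaining layers it reads the group of $(v_1,r_2)$ and recovers $v_2$. ∎

### E.2 Lower bound

We may assume that $S\le2|E|h$ and that all in-degrees are at least $|R|/(2\kappa)$. Apply Theorem 2, and let $\varepsilon'=\varepsilon+o(1)\in(0,1]$ bound the unscheduled mass.

Let $a(e)$ be the least $j\in\{1,\dots,L-1\}$ with $e\in E_{(0,j]}$, or $\infty$ if there is none. A key with $a(e)=\infty$ starts no scheduled query. There are at most $\varepsilon'|E|$ such keys, so $|E_{(0,L]}|\ge(1-\varepsilon')|E|$.

Define $\theta(v)$ as the largest $j\in\{1,\dots,L-1\}$ for which at least a $\sqrt{\varepsilon'}$ fraction of the facts entering $v$ have $a(e)\ge j$. The value $j=1$ always qualifies.

First count facts $e=(u\to v)$ with $a(e)>\theta(v)$. If $\theta(v)<L-1$, they form less than a $\sqrt{\varepsilon'}$ fraction of the facts entering $v$. If $\theta(v)=L-1$, they have $a(e)=\infty$. Hence all but $2\sqrt{\varepsilon'}|E|$ facts $u\to v$ belong to $E_{(0,\theta(v)]}$.

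Next suppose that $e'=(u,r)\notin E_{(\theta(u),L]}$. For every fact $e$ entering $u$ with $a(e)\ge\theta(u)$, the query with witness $(e,e')$ is unscheduled, since scheduling it would require $\tau_1\ge\theta(u)$. Thus $e'$ accounts for at least $\sqrt{\varepsilon'}|R|/(2\kappa)$ unscheduled queries. There are $|E||R|$ queries in all, so there are at most $2\kappa\sqrt{\varepsilon'}|E|$ such facts $e'$.

By Definition 5, some $j$ has at least $\mathrm{cw}_L$ facts $u\to v$ with $\theta(v)\le j\le\theta(u)$. Apart from the exceptions just counted, these belong to $E_{(0,j]}\cap E_{(j,L]}$. Theorem 2(c) gives

$$\|\omega\|\ge\mathrm{cw}_L-(2+2\kappa)\sqrt{\varepsilon'}|E|-o(|E|).$$

Adding $|E_{(0,L]}|$ and applying Theorem 2(b) proves (ii). ∎

### E.3 Corollary 2

For one component, let $F_j$ be the fraction of entities with $\theta\le j$. By (4), $\mathrm{cw}_L/|E|$ differs by $o(1)$ from

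$$\min_{0=F_0\le\dots\le F_{L-1}=1}\ \max_j\ F_j(1-F_{j-1}).$$

Put $\varphi=\pi/(L+1)$, $c=1/(4\cos^2\varphi)$, and

$$x_j=\frac{\sin(j\varphi)}{2\cos\varphi\,\sin((j+1)\varphi)}\qquad(0\le j\le L-1).$$

The sine recurrence gives $x_j(1-x_{j-1})=c$. The sequence increases from $x_0=0$ to $x_{L-1}=1$, so the minimum is at most $c$. If all products $F_j(1-F_{j-1})$ were smaller than $c$, induction would give $F_j<x_j$ for every $j\ge1$. This contradicts $F_{L-1}=1$.

For $m$ components, every order has a cut that bisects a given component. By (4), that cut has at least $(1/4-o(1))n|R|$ backward edges. Listing the components consecutively attains this value to first order. Thus $\mathrm{cw}(G)=(1/(4m)+o(1))|E|$, and (3) gives the stated price.

Finally, tables serving every query contain every fact. The facts stored exactly once form an acyclic graph, since their layer numbers must strictly increase along every two-edge path. Take a topological order of this graph and divide each component into $d$ nearly equal consecutive blocks. By (4), at least a fraction $(1-1/d)/2-o(1)$ of all facts point to an earlier block, and each of these is stored at least twice. Since $d$ is arbitrary, the tables have at least $(3/2-o(1))|E|$ entries. ∎
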